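# Statistical Limits of Convex Relaxations of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a convex relaxation yields a poor estimator, the loss is usually charged to computation. We show that convexity alone can cost a polynomial factor. Following Wang, Gu and Liu (2015), we estimate the mean of a block of side about $s$ planted in a noisy $d\times d$ matrix. We allow one nuisance parameter: either the side is known only within a factor of two, or the background mean is unknown. For $\sqrt d\le s\le d/\log^2d$, the minimax rate is the smaller of $\sqrt{\log(d/s)/s}$ and $(\sqrt d/s)^{3/2}$, and the second rate is attained in linear time. We prove that no estimator with convex sublevel sets beats the first rate, even when the noise is known to be standard Gaussian. This covers the optimal value of every convex relaxation that is linear in the data, of any size and after any increasing recalibration. The bound is tight and unconditional, and the gap reaches $d^{1/4-o(1)}$.

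## 1 Introduction

Many estimators in high dimensional statistics are optimal values of combinatorial programs, and the standard way to make them computable is to relax the program. Wang, Gu and Liu (2015) measured what this loses when one estimates the mean $\beta^*$ of a hidden $s\times s$ block of a $d\times d$ matrix. The exhaustive scan estimator has risk of order $\sqrt{\log(d/s)/s}$. They showed that a fixed level of the sum-of-squares (SoS) hierarchy has risk bounded away from zero when $s$ is at most a small power of $d$.

We ask how far the class of relaxations in such a separation can be enlarged. Let $\mathcal C$ be the class of estimators whose sublevel sets are convex. It contains every level of the hierarchy, the scan itself, and every increasing function of their values. If the block size and the background mean are both known, restricting to $\mathcal C$ costs nothing. Indeed, the scan and the rescaled sum of all entries belong to $\mathcal C$, and one of them is rate optimal by the detection boundary of Butucea and Ingster (2013).

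The answer changes when either of these two quantities is unknown. For $\sqrt d\le s\le d/\log^2 d$, we prove in both cases that

$$\inf_{\widehat\beta}\ \sup_{\mathbb P}\ \mathbb E_{\mathbb P}|\widehat\beta-\beta^*|\asymp\min\Big\{\sqrt{\log(d/s)/s},\ (\sqrt d/s)^{3/2}\Big\}. \tag{1.1}$$

Our main result is that

$$\inf_{\widehat\beta\in\mathcal C}\ \sup_{\mathbb P}\ \mathbb E_{\mathbb P}|\widehat\beta-\beta^*|\asymp\sqrt{\log(d/s)/s}. \tag{1.2}$$

A linear-time estimator attains the second rate in (1.1). For $s\ge d^{3/4+\delta}$, it therefore beats all of $\mathcal C$, tractable or not, by a polynomial factor. For the uncorrected value of a relaxation of the scan, the lower bound in (1.2) merely reflects bias. The content of (1.2) is that neither bias correction nor a redesign of the program helps, even with full knowledge of the noise law.

Earlier lower bounds for relaxations restrict either the SoS degree (Barak et al., 2019; Potechin and Rajendran, 2020) or the size of the formulation (Lee et al., 2015; Brown-Cohen and Raghavendra, 2020; Kothari and Lin, 2026). Ours restricts neither. The closest work in spirit is that of Celentano and Montanari (2022), who found a cost of convexity for penalized least squares in proportional asymptotics. In the opposite direction, Birnbaum (1955) showed that convex acceptance regions lose nothing when testing a simple null in an exponential family. Our bound exploits a composite null. For unknown background, (1.1) is the estimation analogue of a detection result of Arias-Castro and Verzelen (2014), to whom the degree variance statistic and the threshold $d^{3/4}$ are due. We also use two known tools: the second moment method for centered spikes (Banks et al., 2018; Perry et al., 2018), and a stochastic calculus argument that splits a contraction of a Gaussian into two Gaussians (see Eldan, 2016). The new ingredient is Proposition 5.4, a comparison inequality between planted models that holds for every convex set.

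We set up the models in §2 and the class $\mathcal C$ in §3. The results are stated in §4 and proved in §5, and §6 discusses what remains open.

## 2 Statistical Model

We observe a symmetric matrix $\mathbf X$ with zero diagonal and mean $\mathbf\Theta$. The variables $X_{ij}-\Theta_{ij}$, $i<j$, are independent and have $\psi_2$-norm at most one. Here $\|\xi\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}\|\xi\|_q$, so standard Gaussian noise is allowed. Throughout, $s$ is a known integer and

$$d\to\infty,\qquad \sqrt d\le s\le d/\log^2d. \tag{2.1}$$

**Notation:** We identify symmetric zero-diagonal matrices with vectors in $\mathbb R^N$, where $N=\binom d2$. The vector $\mathbf Z\in\mathbb R^N$ is standard Gaussian, $\mathbf J$ is the all-ones vector, and $\mathbf M_S$ is the indicator of the pairs inside $S\subseteq[d]$. With $p=|S|/d$ and $\mathbf u=\mathbf 1_S-p\mathbf 1$, we have

$$\mathbf M_S=p^2\mathbf J+\mathbf A_S+\mathbf B_S,\qquad (\mathbf A_S)_{ij}=p(u_i+u_j),\qquad(\mathbf B_S)_{ij}=u_iu_j. \tag{2.2}$$

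Random sets are independent of $\mathbf Z$, and $c,C$ denote positive absolute constants. We write

$$r_{\rm scan}=\sqrt{\frac{\log(d/s)}s},\qquad r_{\rm deg}=\Big(\frac{\sqrt d}s\Big)^{3/2},\qquad r_{\rm spec}=\frac{\sqrt d}{s\sqrt{\log d}}.$$

Under (2.1), $r_{\rm scan}=o(r_{\rm spec})$.

### 2.1 Sparse Principal Submatrix of Unknown Size

The family $\mathcal P_1$ consists of the distributions with $\mathbf\Theta=\beta^*\mathbf M_{S^*}$, where $\beta^*\ge0$ and $s\le|S^*|\le2s$. Its subfamily $\mathcal G_1$ has standard Gaussian noise and $|S^*|\in\{s,2s\}$.

The scan estimator is $\widehat\beta^{\rm scan}=\binom s2^{-1}\max_{|S|=s}\langle\mathbf X,\mathbf M_S\rangle$. To define a second estimator, put

$$T_1=\sum_{i,j}X_{ij},\qquad T_2=\sum_i\Big(\sum_jX_{ij}\Big)^2-\sum_{i,j}X_{ij}^2,\qquad f(k)=\frac{k-2}{k(k-1)}.$$

Let $\widehat s$ minimize $|T_2-f(k)T_1^2|$ over integers $k\in[s,2s]$, and set $\widehat\beta_1^{\rm deg}=T_1/[\widehat s(\widehat s-1)]$. This takes $O(d^2)$ operations.

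### 2.2 Block Model with Unknown Background

The family $\mathcal P_2$ consists of the distributions with

$$\mathbf\Theta=\widetilde\beta^*\mathbf J+(\beta^*-\widetilde\beta^*)\mathbf M_{S^*},\qquad0\le\widetilde\beta^*\le\beta^*,\qquad|S^*|=s.$$

Its subfamily $\mathcal G_2$ has standard Gaussian noise. This is the Gaussian counterpart of the stochastic block model of Wang, Gu and Liu. For binary data convexity alone is no restriction, since every function on $\{0,1\}^N$ extends to a convex function.

Let $\mathbf Q$ be the orthogonal projection onto $\{(a_i+a_j)_{i<j}:\sum_ia_i=0\}$. Let $\mathbf Q'$ project onto the orthogonal complement of this space and $\mathbf J$. If $x_i$ are the row sums of $\mathbf X$, then $\|\mathbf Q\mathbf X\|^2=\sum_i(x_i-\bar x)^2/(d-2)$. Define

$$T_3(\mathbf X)=\|\mathbf Q\mathbf X\|^2-\frac{d-1}{N-d}\|\mathbf Q'\mathbf X\|^2,\qquad \widehat\beta_2^{\rm deg}=\bar X+\Big(1-\frac{\binom s2}N\Big)\sqrt{\frac{T_3(\mathbf X)_+}{T_3(\mathbf M_{[s]})}},$$

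where $\bar X=\langle\mathbf X,\mathbf J\rangle/N$. This also takes $O(d^2)$ operations.

## 3 Convex Relaxations of Arbitrary Size

An estimator $\widehat\beta$ belongs to $\mathcal C$ if $\{\mathbf X:\widehat\beta(\mathbf X)\le t\}$ is convex for every $t$. It may depend arbitrarily on $s$, $d$ and the noise law. The basic example is

$$\widehat\beta=\psi\Big(\sup_{\mathbf\Pi\in\mathcal F}\big\{\langle\mathbf X,\mathbf\Pi\rangle-{\rm pen}(\mathbf\Pi)\big\}\Big), \tag{3.1}$$

where the feasible set $\mathcal F$ and the penalty do not depend on $\mathbf X$, and $\psi$ is nondecreasing. Every estimator in the classes $\mathcal H^{(\ell)}$ of Wang, Gu and Liu has this form, for every level $\ell$. We write $\widehat\beta^{(\ell)}_{\rm SoS}$ for their level-$\ell$ relaxation of $\widehat\beta^{\rm scan}$.

The class $\mathcal C$ is closed under maxima. It thus includes multiscale procedures that recalibrate one relaxation for each candidate size and report the largest value. It also includes the value of any minimization problem that is jointly convex in its variables and the data.

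It does not in general include nonlinear preprocessing of the data, or arbitrary functions of several optimal values. Some such exclusion is necessary, because each $\widehat\beta^{\rm deg}_j$ is a function of three convex statistics.

## 4 Main Result

Lower bounds are stated over the Gaussian families $\mathcal G_j$, and upper bounds over the larger families $\mathcal P_j$. All statements assume (2.1) and that $d$ is large.

### 4.1 Sparse Principal Submatrix of Unknown Size

We begin with the benchmark for unrestricted estimators.

**Theorem 4.1.** We have
$$\inf_{\widehat\beta}\sup_{\mathbb P\in\mathcal G_1}\mathbb E_{\mathbb P}|\widehat\beta-\beta^*|\ge c\min\{r_{\rm scan},r_{\rm deg}\}.$$

**Proposition 4.2.** The risk of $\widehat\beta_1^{\rm deg}$ over $\mathcal P_1$ is at most $Cr_{\rm deg}$.

The central result says that no member of $\mathcal C$ can reach the rate $r_{\rm deg}$ when it is the smaller one.

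**Theorem 4.3.** We have
$$\inf_{\widehat\beta\in\mathcal C}\sup_{\mathbb P\in\mathcal G_1}\mathbb E_{\mathbb P}|\widehat\beta-\beta^*|\ge c\,r_{\rm scan}.$$

**Proposition 4.4.** Over $\mathcal P_1\cup\mathcal P_2$, the risk of $\widehat\beta^{\rm scan}$ is at most $Cr_{\rm scan}$, and the risk of $\widehat\beta^{(2)}_{\rm SoS}$ is at most $C\sqrt d/s$.

*Proofs.* These four statements are proved in §5.1. □

Together they give (1.1) and (1.2). The price of convexity is a factor of order

$$\max\big\{1,\ s\,d^{-3/4}\sqrt{\log(d/s)}\big\}.$$

The idea behind Theorem 4.3 is as follows. A block of side $k$ and mean $\beta$ raises the total sum in proportion to $\beta k^2$, and the variance of the row sums in proportion to $\beta^2k^3$. In suitable units, pure noise sits at $(0,0)$, the block $(k,\beta)=(2s,2b)$ at $(8,32)$, and the stronger block $(s,3b)$ at $(3,9)$. The third point lies below the chord joining the first two. A convex set can reject row sums for being too spread out, but not for being too concentrated. So a convex set that accepts the first two models should also accept the third. The proof makes this rigorous for the entire matrix.

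### 4.2 Block Model with Unknown Background

The same phenomenon occurs when the size is known exactly and the background is not.

**Theorem 4.5.** The minimax risk over $\mathcal G_2$ is at least $c\min\{r_{\rm scan},r_{\rm deg}\}$. The risk of $\widehat\beta_2^{\rm deg}$ over $\mathcal P_2$ is at most $Cr_{\rm deg}$.

**Theorem 4.6.** We have
$$\inf_{\widehat\beta\in\mathcal C}\sup_{\mathbb P\in\mathcal G_2}\mathbb E_{\mathbb P}|\widehat\beta-\beta^*|\ge c\,r_{\rm scan}.$$

*Proofs.* Both are given in §5.2. □

### 4.3 Tractable Relaxations

The argument also gives a reduction that limits the members of $\mathcal C$ which run in polynomial time.

**Theorem 4.7.** Suppose $\widehat\beta\in\mathcal C$ has maximal risk $o(r_{\rm spec})$ over $\mathcal G_1$ or over $\mathcal G_2$. Then there are sequences $m,t,\theta$ and $k\in\{s,2s\}$, with $|\theta|k=o(\sqrt{d/\log d})$, for which the test $\phi(\mathbf X)=\mathbb 1\{\widehat\beta(\mathbf X+m\mathbf J)>t\}$ satisfies

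$$\mathbb E\phi(\mathbf Z)=o(1),\qquad\mathbb E\phi(\mathbf Z+\theta\mathbf B_S)\ge1/2-o(1).$$

Here $S$ is a uniformly random set of size $k$.

*Proof.* It is given in §5.3. □

Such a test detects a centered rank-one spike far below the spectral threshold $|\theta|k\approx\sqrt d$. For $s\ge d^{1/2+\delta}$, this is conjectured to be impossible in polynomial time; Kunisky et al. (2019) and Ding et al. (2024) give evidence for related priors. Under that conjecture, level two of SoS is optimal within $\sqrt{\log d}$ among all polynomial-time members of $\mathcal C$. No theorem in this paper assumes the conjecture.

## 5 Proof of Main Results

We develop the tools while treating the first model, and then reuse them for the remaining results.

### 5.1 Proof for Unknown Size

The first lemma shows in particular that the part $\mathbf B_S$ of (2.2) is invisible below the scan rate, with either sign.

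**Lemma 5.1.** Let $S$ be uniform of size $k\in[s,2s]$, and put $\mu=k^2/d$. If $|\theta|\le r_{\rm scan}/6$ and $\alpha^2\mu\le1/2$, then

$$1+\chi^2(\mathbf Z+\alpha\mathbf A_S+\theta\mathbf B_S,\ \mathbf Z)\le(1+o(1))\exp(2\alpha^4\mu^3).$$

*Proof.* The divergence can only increase if we observe the full matrix $\alpha p(\mathbf 1\mathbf u^\top+\mathbf u\mathbf 1^\top)+\theta\mathbf u\mathbf u^\top$ plus noise, with independent $N(0,2)$ noise on the diagonal. Let $S'$ be an independent copy of $S$, and put $R=\langle\mathbf u,\mathbf u'\rangle=|S\cap S'|-\mu$. Since $\mathbf u,\mathbf u'\perp\mathbf 1$, the Gaussian second moment formula gives

$$1+\chi^2\le\mathbb E\,e^{\alpha^2\mu R+\theta^2R^2/2}\le\big(\mathbb Ee^{2\alpha^2\mu R}\big)^{1/2}\big(\mathbb Ee^{\theta^2R^2}\big)^{1/2}. \tag{5.1}$$

By Hoeffding (1963, Theorem 4), the moment generating function of a hypergeometric variable $V$ is at most that of the corresponding binomial. Hence

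$$\mathbb Ee^{xV}\le\exp\{(e^x-1)\mathbb EV\}\qquad(x\in\mathbb R). \tag{5.2}$$

As $e^x-1-x\le x^2$ on $[0,1]$, the first factor in (5.1) is at most $\exp(2\alpha^4\mu^3)$.

For the second factor, (5.2) yields Bennett's inequality. For $0\le x\le k$,

$$\mathbb P(|R|\ge x)\le2e^{-\frac x2\log(1+x/\mu)}\le2e^{-\frac{x^2}{2k}\log(1+d/k)}\le2e^{-x^2r_{\rm scan}^2/8},$$

where the middle step uses concavity of the logarithm. Since $|R|\le k$, it follows that $\mathbb E\exp(R^2r_{\rm scan}^2/16)\le3$. Thus $e^{\theta^2R^2}$ is bounded in $L^2$. It tends to one in probability, because $\mathbb E\theta^2R^2\le\theta^2\mu\le(s/d)\log(d/s)\to0$. The second factor therefore tends to one. □

*Proof of Theorem 4.1.* Let $b=c\min\{r_{\rm scan},r_{\rm deg}\}$, and let $S,S'$ be uniform of sizes $s,2s$. By (2.2), the matrices $\mathbf Z+4b\mathbf M_S$ and $\mathbf Z+b\mathbf M_{S'}$ have the same constant part $4b(s/d)^2\mathbf J$.

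Apply Lemma 5.1 to each, with $\alpha=\theta=4b$ and $\alpha=\theta=b$ respectively. We have $\mu\ge1$ and $\alpha^4\mu^3\le Cc^4$, so its hypotheses hold for small $c$. For small $c$, each law is then within total variation $1/4$ of that of $\mathbf Z+4b(s/d)^2\mathbf J$. The two laws are within $1/2$ of each other, while their parameters differ by $3b$. Le Cam's inequality gives a risk of at least $3b/4$. □

*Proof of Proposition 4.2.* Write $k=|S^*|$, $\beta=\beta^*$, $t_i=\mathbb ET_i$ and $e_i=T_i-t_i$. Since $T_2=\sum_i\sum_{j\ne l}X_{ij}X_{il}$, we have $t_1=\beta k(k-1)$ and $t_2=f(k)t_1^2$.

The part of $e_2$ that is quadratic in the noise is a sum of $O(d^3)$ uncorrelated products. The linear part has $O(sd)$ nonzero coefficients, each of size $O(\beta s)$. Therefore

$$\mathbb Ee_1^2\le Cd^2,\qquad\mathbb Ee_2^2\le C(d^3+\beta^2s^3d).$$

Also,

$$|\widehat\beta_1^{\rm deg}-\beta|\le C|e_1|/s^2+C\beta|\widehat s-k|/s.$$

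The first term has mean at most $Cd/s^2\le Cr_{\rm deg}$. Since $|\widehat s-k|\le s$, we are done if $\beta\le r_{\rm deg}$.

Suppose $\beta>r_{\rm deg}$. The definition of $\widehat s$ gives

$$T_1^2|f(\widehat s)-f(k)|\le2|T_2-f(k)T_1^2|\le2|e_2|+2f(k)|T_1^2-t_1^2|.$$

Since $|f(\widehat s)-f(k)|\ge c|\widehat s-k|/s^2$, on the event $|e_1|\le t_1/2$ we obtain

$$|\widehat s-k|/s\le C\big(s|e_2|/t_1^2+|e_1|/t_1\big).$$

Off this event the same inequality is trivial. Hence

$$\beta\,\mathbb E|\widehat s-k|/s\le C\big(r_{\rm deg}^2/\beta+\sqrt d/s^{3/2}+d/s^2\big)\le Cr_{\rm deg}.\qquad\square$$

For Theorem 4.3 we need two facts in one dimension. The first is the known splitting argument mentioned in §1.

**Lemma 5.2.** If $h:\mathbb R\to\mathbb R$ is 1-Lipschitz, there is a coupling of standard normal variables $g,g^+,g^-$ such that $h(g)-\mathbb Eh(g)=(g^++g^-)/2$.

*Proof.* Let $W,W'$ be independent Brownian motions and put $g=W_1$. Itô's formula gives $h(g)-\mathbb Eh(g)=\int_0^1a_t\,dW_t$, where $a_t=\mathbb E[h'(W_1)\mid W_t]\in[-1,1]$. Set

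$$g^\pm=\int_0^1a_t\,dW_t\pm\int_0^1\sqrt{1-a_t^2}\,dW_t'.$$

Both are standard normal by Lévy's characterization of Brownian motion. □

**Lemma 5.3.** Let $g\sim N(0,1)$ and $\xi\sim{\rm Bernoulli}(p)$ be independent, and let $\tau>0$. Let $F$ be the increasing map for which $F(g)$ has the law of $g+\tau(\xi-p)$. Then $|F(x)-x|\le\tau$, and

$$1-1/F'(x)=\tfrac12p(1-p)\tau^2e^{\zeta(x)},\qquad|\zeta(x)|\le2\tau(|x|+\tau).$$

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With $y_0=F(x)+\tau p$ and $y_1=y_0-\tau$,

$$\Phi(x)=(1-p)\Phi(y_0)+p\Phi(y_1).$$

Thus $x$ and $F(x)$ both lie in $[y_1,y_0]$, which proves the first claim. Differentiating gives

$$\varphi(x)\,[1-1/F'(x)]=\varphi(x)-(1-p)\varphi(y_0)-p\varphi(y_1).$$

The right side is the error at $\Phi(x)$ in interpolating $I=\varphi\circ\Phi^{-1}$ linearly between $\Phi(y_1)$ and $\Phi(y_0)$. Since $I''=-1/I$, it equals

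$$\frac{p(1-p)[\Phi(y_0)-\Phi(y_1)]^2}{2\varphi(y')}=\frac{p(1-p)\tau^2\varphi(y)^2}{2\varphi(y')}$$

for some $y,y'\in[y_1,y_0]$. On this interval $\log\varphi$ varies by at most $\tau(|x|+\tau)$. □

We can now state the comparison inequality. For $j=1,2$, let $S_j$ be uniform of size $k_j\in[s,2s]$, and put $p_j=k_j/d$. Given real numbers $m_0,m_1,m_2$, define

$$\mathbf X_0=\mathbf Z+m_0\mathbf J,\qquad\mathbf X_j=\mathbf Z+m_j\mathbf J+\beta_j\mathbf M_{S_j}.$$

**Proposition 5.4.** Fix $w,\varepsilon\in(0,1)$ and $\eta>0$ with $(1-\varepsilon)^2>\max\{w,1/(1+\eta)\}$. Suppose that $0<\beta_j=o(r_{\rm spec})$ and

$$m_1+\beta_1p_1^2=w(m_2+\beta_2p_2^2)+(1-w)m_0,\qquad(1+\eta)\beta_1^2p_1^3\le w\beta_2^2p_2^3. \tag{5.3}$$

Put $\theta_1=\beta_1/\varepsilon$ and $\theta_2=-(1-\varepsilon)\beta_2/\varepsilon$. For a convex set $K\subseteq\mathbb R^N$, write $q(\mathbf Y)=\mathbb P(\mathbf Y\notin K)$. Then, uniformly in $K$,

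$$q(\mathbf X_1)\le q(\mathbf X_2)+2q(\mathbf X_0)+\sum_{j=1}^2q(\mathbf X_0+\theta_j\mathbf B_{S_j})+o(1). \tag{5.4}$$

*Proof.* Translating $K$ and all the matrices by $-m_0\mathbf J$, we may assume $m_0=0$. We use repeatedly that if a convex combination lies outside $K$, then so does one of its terms.

*Step 1: removing the rank-one parts.* Let $\lambda_1=1/(1-\varepsilon)$ and $\lambda_2=1-\varepsilon$. Define

$$\nu_j=\lambda_j(m_j+\beta_jp_j^2),\qquad\mathbf Y_j=\mathbf Z+\nu_j\mathbf J+\lambda_j\beta_j\mathbf A_{S_j}.$$

By (2.2),

$$\mathbf X_1=(1-\varepsilon)\mathbf Y_1+\varepsilon(\mathbf Z+\theta_1\mathbf B_{S_1}),\qquad\mathbf Y_2=(1-\varepsilon)\mathbf X_2+\varepsilon(\mathbf Z+\theta_2\mathbf B_{S_2}).$$

It therefore suffices to prove

$$q(\mathbf Y_1)\le q(\mathbf Y_2)+2q(\mathbf Z)+o(1). \tag{5.5}$$

Put $\omega=w/(1-\varepsilon)^2<1$ and $\tau_j=\lambda_j\beta_jp_j\sqrt{d-2}$. The hypotheses give

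$$\nu_1=\omega\nu_2,\qquad\omega p_2\tau_2^2\ge(1+\eta)(1-\varepsilon)^2p_1\tau_1^2,\qquad\tau_j\sqrt{\log d}\to0. \tag{5.6}$$

*Step 2: passing to independent coordinates.* Define a linear map $\mathbf U:\mathbb R^d\to\mathbb R^N$ by $\mathbf U\mathbf 1=\sqrt{d/N}\,\mathbf J$, and by $(\mathbf U\mathbf a)_{il}=(a_i+a_l)/\sqrt{d-2}$ for $\mathbf a\perp\mathbf 1$. It is an isometry. We can thus write $\mathbf Z=\mathbf Z_\perp+\mathbf U\mathbf z$, where $\mathbf z\sim N(0,\mathbf I_d)$ is independent of $\mathbf Z_\perp$. Then

$$\mathbf Y_j=\mathbf Z_\perp+\nu_j\mathbf J+\mathbf U\big[\mathbf z+\tau_j(\mathbf 1_{S_j}-p_j\mathbf 1)\big].$$

We claim that this law changes by $o(1)$ in total variation if $S_j$ is replaced by a set $\widetilde S_j$ that includes each index independently with probability $p_j$.

Condition on $n=\big||\widetilde S_j|-k_j\big|$. By Markov's inequality, $n^2\le d$ with probability at least $1-k_j/d=1-o(1)$. Couple the two sets to be nested, and condition on the smaller one. The larger adds a uniform $n$-subset of at least $d/2$ remaining indices. The $\chi^2$ divergence between the two conditional laws is $\mathbb Ee^{\tau_j^2V}-1$, where $V$ is the overlap of two independent such subsets. When $n^2\le d$, we have $\mathbb EV\le2$, so this divergence is $O(\tau_j^2)$ by (5.2). The claim follows.

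*Step 3: coupling the coordinates.* Let $F_j$ be the map of Lemma 5.3 for $(p_j,\tau_j)$, and let $\Lambda=2\sqrt{\log d}$. Since $p_j\to0$ and $\tau_j\Lambda\to0$,

$$F_j'(x)=1+\big(\tfrac12+o(1)\big)p_j\tau_j^2\qquad\text{uniformly for }|x|\le\Lambda.$$

Define $h=(F_1-\omega F_2)/(1-\omega)$. The factor $(1+\eta)(1-\varepsilon)^2$ in (5.6) is a constant larger than one. Hence $0\le h'\le1$ on $[-\Lambda,\Lambda]$ for large $d$. Moreover, $\mathbb Eh(g)=0$, and $|h(x)-x|\le(\tau_1+\tau_2)/(1-\omega)\le1$ for all $x$.

Let $\widetilde h$ agree with $h$ on $[-\Lambda,\Lambda]$ and continue with slope one outside. It is 1-Lipschitz, and $|h-\widetilde h|\le2$. Its mean $e=\mathbb E\widetilde h(g)$ therefore satisfies $|e|\le2\mathbb P(|g|>\Lambda)\le4/d^2$.

Apply Lemma 5.2 to $\widetilde h$ independently in $d$ coordinates, and independently of $\mathbf Z_\perp$. This produces standard Gaussian vectors $\mathbf g,\mathbf g^+,\mathbf g^-$. With $F_j$ acting coordinatewise, set

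$$\widetilde{\mathbf Y}_j=\mathbf Z_\perp+\nu_j\mathbf J+\mathbf UF_j(\mathbf g),\qquad\mathbf Z^\pm=\mathbf Z_\perp+\mathbf U(\mathbf g^\pm+e\mathbf 1).$$

On the event $\|\mathbf g\|_\infty\le\Lambda$, which has probability at least $1-2/d$,

$$\widetilde{\mathbf Y}_1=\omega\widetilde{\mathbf Y}_2+\frac{1-\omega}2\mathbf Z^++\frac{1-\omega}2\mathbf Z^-.$$

By Step 2, the laws of $\widetilde{\mathbf Y}_j$ and $\mathbf Y_j$ are within $o(1)$ in total variation. The same holds for $\mathbf Z^\pm$ and $\mathbf Z$, since $|e|\sqrt d\to0$. This proves (5.5). □

*Proof of Theorem 4.3.* Let $\widehat\beta\in\mathcal C$ have maximal risk $\mathcal R$ over $\mathcal G_1$, and let $0<b=o(r_{\rm spec})$. Apply Proposition 5.4 with

$$(k_1,\beta_1)=(s,3b),\quad(k_2,\beta_2)=(2s,2b),\quad m_0=m_1=m_2=0,\quad w=\tfrac38,\quad\eta=\tfrac13,\quad\varepsilon=\tfrac1{10}.$$

The two conditions in (5.3) read $3=\frac38\cdot8$ and $\frac43\cdot9\le\frac38\cdot32$, and both hold.

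Take $K=\{\widehat\beta\le5b/2\}$. The values of $\beta^*$ for $\mathbf X_0,\mathbf X_1,\mathbf X_2$ are $0,3b,2b$. Markov's inequality, applied conditionally on the planted set, gives

$$q(\mathbf X_0),\quad q(\mathbf X_2),\quad1-q(\mathbf X_1)\ \le\ 5\mathcal R/b. \tag{5.7}$$

Substituting in (5.4), we obtain

$$\sum_{j=1}^2q(\mathbf X_0+\theta_j\mathbf B_{S_j})\ge1-20\mathcal R/b-o(1),\qquad\text{where }|\theta_j|\le36b. \tag{5.8}$$

Now choose $b=r_{\rm scan}/216$, which is $o(r_{\rm spec})$. By Lemma 5.1 with $\alpha=0$, each term on the left of (5.8) is at most $q(\mathbf X_0)+o(1)\le5\mathcal R/b+o(1)$. Hence $\mathcal R\ge(1-o(1))\,b/30$. □

The ratio two between the sizes is inessential. For a fixed ratio $\kappa\in(1,2]$, take $k_2=\lfloor\kappa s\rfloor$ and $w=\kappa^{-3/2}$, and determine $\beta_2\sim\beta_1/\sqrt\kappa$ from the first condition in (5.3). The same proof then applies, with constants depending on $\kappa$.

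*Proof of Proposition 4.4.* Both estimators maximize $\sum_{i\ne j}X_{ij}\Pi_{ij}/[s(s-1)]$ over a set of $d\times d$ matrices that contains $\mathbf 1_S\mathbf 1_S^\top$ for every $|S|=s$. In both cases every feasible matrix satisfies

$$\mathbf\Pi\succeq0,\qquad{\rm tr}\,\mathbf\Pi=s,\qquad\Pi_{ij}\ge0,\qquad\sum_{i\ne j}\Pi_{ij}=s(s-1).$$

At level two of SoS, $\Pi_{ij}\ge0$ because it equals the diagonal entry of the moment matrix indexed by $\{i,j\}$.

The optimal value at $\mathbf X=\mathbf\Theta$ is therefore $\beta^*$, and the error is at most

$$\sup_{\mathbf\Pi}\big|{\rm tr}[(\mathbf X-\mathbf\Theta)\mathbf\Pi]\big|\big/[s(s-1)].$$

For the scan, the sub-Gaussian maximal inequality over $\binom ds$ sets bounds its mean by $Cr_{\rm scan}$. For SoS, its mean is at most $\mathbb E\|\mathbf X-\mathbf\Theta\|_{\rm op}/(s-1)\le C\sqrt d/s$. □

### 5.2 Proof for Unknown Background

*Proof of Theorem 4.5.* Let $p=s/d$ and $b=c\min\{r_{\rm scan},r_{\rm deg}\}$. By Lemma 5.1, for small $c$ the laws of $\mathbf Z+b\mathbf M_S$ and $\mathbf Z+bp^2\mathbf J$ are within $1/4$ in total variation. Their values of $\beta^*$ are $b$ and $bp^2=o(b)$. Le Cam's inequality gives the lower bound.

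For the upper bound, write $T_3(\mathbf X)=\langle\mathbf X,\mathbf H\mathbf X\rangle$ with $\mathbf H=\mathbf Q-\frac{d-1}{N-d}\mathbf Q'$. By symmetry, $\mathbf Q$ and $\mathbf Q'$ have constant diagonals, equal to $(d-1)/N$ and $(N-d)/N$. Thus $\mathbf H$ has zero diagonal. Also, $\mathbf H\mathbf J=0$ and $\|\mathbf H\|_F^2\le Cd$.

We have $\|\mathbf Q\mathbf M_{S^*}\|^2=s(s-1)^2(1-p)/(d-2)$ and $\|\mathbf Q'\mathbf M_{S^*}\|^2\le s^2$. Hence $D=T_3(\mathbf M_{S^*})\asymp s^3/d$ and $\|\mathbf H\mathbf M_{S^*}\|^2\le CD$. With $\Delta=\beta^*-\widetilde\beta^*$, it follows that $e_3=T_3(\mathbf X)-\Delta^2D$ has mean zero and

$$\mathbb Ee_3^2\le C(d+\Delta^2D).$$

The estimate $\widehat\Delta=\sqrt{T_3(\mathbf X)_+/D}$ satisfies

$$|\widehat\Delta-\Delta|\le\min\big\{\sqrt{|e_3|/D},\ |e_3|/(D\Delta)\big\}.$$

Use the first bound if $\Delta^2D\le\sqrt d$, and the second otherwise. In both cases $\mathbb E|\widehat\Delta-\Delta|\le Cd^{1/4}/\sqrt D\le Cr_{\rm deg}$. Finally, $\bar X$ has mean $\widetilde\beta^*+\binom s2\Delta/N$ and standard deviation $O(1/d)=O(r_{\rm deg})$. □

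*Proof of Theorem 4.6.* Let $\mathcal R$ be the maximal risk of $\widehat\beta\in\mathcal C$ over $\mathcal G_2$. Let $p=s/d$ and $0<b=o(r_{\rm spec})$. Apply Proposition 5.4 with $k_1=k_2=s$, $\eta=1/3$, $\varepsilon=1/10$ and

$$\beta_1=b,\quad\beta_2=4b,\quad m_0=4b,\quad m_1=\tfrac12(7-p^2)b,\quad m_2=0,\quad w=\tfrac18.$$

Both sides of the first condition in (5.3) equal $(7+p^2)b/2$, and the second condition reads $4/3\le2$.

For $\mathbf X_0$ and $\mathbf X_2$ we have $\beta^*=4b$. For $\mathbf X_1$ we have $\beta^*=(9-p^2)b/2\ge4.4b$. With $K=\{\widehat\beta\le4.2b\}$, inequalities (5.7) and (5.8) therefore hold again. Taking $b=r_{\rm scan}/216$ and applying Lemma 5.1 as before gives $\mathcal R\ge(1-o(1))\,b/30$. □

### 5.3 Proof for Tractable Relaxations

*Proof of Theorem 4.7.* In either model, (5.7) and (5.8) hold for every positive $b=o(r_{\rm spec})$. Choose such a $b$ with $\mathcal R=o(b)$. Let $m=m_0$, and let $t$ be the threshold defining $K$.

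By (5.7), $\mathbb E\phi(\mathbf Z)=q(\mathbf X_0)=o(1)$. By (5.8), $\mathbb E\phi(\mathbf Z+\theta_j\mathbf B_{S_j})\ge1/2-o(1)$ for at least one $j\in\{1,2\}$. For this $j$, we have $|\theta_j|k_j\le72bs=o(\sqrt{d/\log d})$. □

## 6 Conclusions

With one nuisance parameter, the best rate available to convex relaxations of any size is exactly the scan rate, throughout the range (2.1). For blocks larger than $d^{3/4}$, a linear-time estimator does better, so in that range the loss comes from convexity and not from limited computation.

Two questions remain. One is whether recalibrated semidefinite programs of polynomial size can be shown to have risk of order at least $r_{\rm spec}$ without a hardness conjecture. The other is how the price of convexity decays when the block size is known within a factor $1+o(1)$.
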